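# A Short Proof of a Corrected Recovery Guarantee for Auto-Calibrated Parallel MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a transform-sparse signal from partial Fourier measurements taken by several uncalibrated sensors. Ni and Strohmer stated that lifting and mixed-norm minimization solve this problem with about $kn\log N$ measurements per sensor. We show that their theorem is false as stated, even for a noiseless 1-sparse signal, because it lacks a coherence condition involving the Fourier basis. With that condition added and the normalization corrected, we prove their error bound with a single logarithmic factor, for any number of coils and arbitrary coil coefficients. The core of the proof is one scalar supermartingale, used once for each source of randomness. No golfing scheme, chaining or moment computation is needed.

**Keywords:** Self-calibration, Compressive sensing, Block sparsity, Random permutations, Uniform convexity, Parallel MRI.

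## 1 Introduction

An imaging device often has to work with sensors whose responses are unknown. In parallel MRI, $C$ coils observe the same image $x\in\mathbb C^N$, and coil $i$ records
$$
y_i=F_\Omega(Bh_i\odot x)+\text{noise},\qquad i=1,\dots,C. \tag{1}
$$
Here $F_\Omega$ consists of $L$ rows of a Fourier matrix, the known matrix $B\in\mathbb C^{N\times k}$ spans the possible sensitivities, and the vectors $h_i\in\mathbb C^k$ are unknown. For a known unitary matrix $\Psi$, the vector $z=\Psi x$ is approximately $n$-sparse.

The main theorem of Ni and Strohmer [1, Theorem 1] asserts that a convex program solves (1) stably and robustly. Our aim is a simple proof of this guarantee. The printed statement admits a counterexample, so it cannot be proved at full strength. We identify the missing hypothesis and prove the corrected statement in the same random model.

### 1.1 Notation and outline

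A matrix $Z\in\mathbb C^{kN\times C}$ is a stack of blocks $Z_1,\dots,Z_N\in\mathbb C^{k\times C}$. We put $\|Z\|_{p,2}=(\sum_j\|Z_j\|_F^p)^{1/p}$ and $\langle V,Z\rangle=\operatorname{tr}(V^*Z)$. For $S\subset[N]$, the matrix $Z_S$ keeps the blocks in $S$, and $\operatorname{sgn}(Z)$ divides each nonzero block by its Frobenius norm. Likewise, $A_j$ and $A_S$ denote blocks of columns of a matrix $A$ with $kN$ columns. For a row $r\in\mathbb C^{1\times kN}$ we put $\|r\|_{\infty,2}=\max_j\|r_j\|_2$. The spectral norm is $\|\cdot\|$, and $c,c_0,c_1$ are positive absolute constants.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the theorem and its lemmas. The counterexample is in Section 5 and the proofs are in Section 6.

## 2 Related work

### 2.1 Related work in auto-calibration and compressive sensing

Lifting was applied to sparse self-calibration by Ling and Strohmer [2], and mixed-norm versions appear in [3, 4]. For structured measurements and fixed signs, the usual tool is the golfing scheme of Gross [5], as refined by Candès and Plan [6]. It requires independent batches of measurements, whereas in (1) every measurement depends on all of the random matrix $B$.

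The argument in [1], which is the only one we know for this model, imports a recovery criterion from [3] and a conditioning estimate from [2]. It then uses symmetrization, matrix moment bounds and a comparison of sampling models, and controls the least-squares certificate through the randomness of the coils. However, its Lemma 4 concerns a matrix $\sqrt N$ times larger than the one estimated in its Lemmas 5, 6 and 8. We return to this in Section 5.

### 2.2 Related techniques

Replacing $\ell_1$ by a uniformly convex combination of $\ell_p$ and $\ell_2$ follows Guédon, Mendelson, Pajor and Tomczak-Jaegermann [7]. They prove uniform sampling estimates by majorizing measures; see [8] for a recent approach by mirror descent. We need only one linear functional at a time, which is much easier.

Our one-step estimate is a stability argument for strongly convex minimization, in the spirit of Bousquet and Elisseeff [9]. Tracking a potential under random rank-one updates is an idea we take from Srivastava and Vershynin [10]. Stopping before the leverage scores grow is familiar from spectral sparsification [11]. Lemma 1 below is a permutation analogue of the spread-spectrum coherence bound in [12]. We have not found our main tool, Lemma 4, in the literature.

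### 2.3 Our contributions

We disprove [1, Theorem 1] and prove a corrected version that needs no assumption on the number of coils or on their coefficients. The proof quotes two general inequalities: the uniform convexity of $L_p$ and a matrix Bernstein inequality. A third, Talagrand's inequality for permutations, serves only to evaluate the new coherence parameter. No result from compressive sensing is assumed.

## 3 Problem setup

### 3.1 Lifting

Let $\psi_1,\dots,\psi_N$ be the columns of $\Psi^*$, and put
$$
\Phi=[\operatorname{diag}(\psi_1)B\,|\cdots|\operatorname{diag}(\psi_N)B],\qquad H=[h_1|\cdots|h_C],\qquad X_0=z\otimes H .
$$
The noiseless data in (1) are the columns of $F_\Omega\Phi X_0$. The $j$th block of $X_0$ is $z_jH$, so $X_0$ inherits the sparsity of $z$.

### 3.2 Optimization problem

We rescale the data and work with
$$
A=\sqrt N\,F_\Omega\Phi .
$$
Under the assumptions below, this is the scaling for which $\mathbb E A^*A=I$. Given $Y=AX_0+\mathcal N$ with $\|\mathcal N\|_F\le\sqrt C\sigma$, we solve
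$$
\min\|X\|_{1,2}\quad\text{subject to}\quad\|Y-AX\|_F\le\sqrt C\sigma. \tag{2}
$$

## 4 Main result

### 4.1 Assumptions and main theorem

The random model is that of [1].

- **(A1)** A fixed matrix $B_0$ with $B_0^*B_0=I_k$ has rows $b_1^*,\dots,b_N^*$. Row $t$ of $B$ is $b_{\pi(t)}^*$, where $\pi$ is a uniform random permutation of $[N]$.
- **(A2)** $\Psi$ is a fixed unitary matrix.
- **(A3)** $\Omega\subset[N]$ is a uniform random set of size $L$, independent of $\pi$. The rows of $F_\Omega$ are $\chi_\omega/\sqrt L$ for $\omega\in\Omega$, where the $\chi_\omega$ are the rows of the one- or two-dimensional DFT matrix with entries of modulus one.

Put $\mu_B=\sqrt N\max|(B_0)_{ij}|$ and $\mu_\Psi=\sqrt N\max|\Psi_{ij}|$. Both are at least 1. In [1] it is also assumed that the $h_i$ are random unit vectors (A4), and that
$$
\text{(C1)}\quad L\ge C_\alpha\,kn\,\mu_B^2\mu_\Psi^2\log(knN),\qquad\qquad\text{(C2)}\quad C\ge C_\alpha\,k\log N .
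$$

To state the missing condition, define the rows
$$
\phi_{ts}=\sqrt N\,[\psi_1(t)b_s^*\,|\cdots|\,\psi_N(t)b_s^*],\qquad a_\omega(\pi)=\sum_t\chi_\omega(t)\,\phi_{t,\pi(t)} .
$$
Then $\sqrt N\Phi$ has rows $\phi_{t,\pi(t)}$, and $A$ has rows $a_\omega(\pi)/\sqrt L$ for $\omega\in\Omega$. The definitions and the orthogonality relations for $\Psi$, $B_0$ and the DFT give
$$
\|\phi_{ts}\|_{\infty,2}^2\le\frac{k\mu_B^2\mu_\Psi^2}{N},\qquad
\frac1N\sum_{t,s}\phi_{ts}^*\phi_{ts}=I,\qquad
\frac1N\sum_\omega a_\omega(\pi)^*a_\omega(\pi)=N\Phi^*\Phi. \tag{3}
$$
So $\mu_B\mu_\Psi$ controls the rows before the Fourier transform is applied. We need a parameter that also controls them afterwards.

- **(A5)** The number $\mu\ge\mu_B\mu_\Psi$ is such that $\max_{\omega\in[N]}\|a_\omega(\pi)\|_{\infty,2}^2\le k\mu^2$ with probability at least $1-\frac12N^{-\alpha}$.

**Theorem 1.** *Let $N\ge2$ and $\alpha>0$, and assume (A1)–(A3) and (A5). Fix any $C\ge1$, any $X_0\in\mathbb C^{kN\times C}$ and any $S\subset[N]$ with $|S|=n\ge1$. If*
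$$
L\ge c_0(1+\alpha)\,kn\,\mu^2\log N, \tag{4}
$$
*then with probability at least $1-3N^{-\alpha}$, for every admissible noise $\mathcal N$, every solution $\hat X$ of (2) satisfies*
$$
\|\hat X-X_0\|_F\le 8\,\|(X_0)_{S^c}\|_{1,2}+(6+4800\sqrt n)\sqrt C\sigma. \tag{5}
$$

Random coil coefficients, independent of $A$, are covered by conditioning on them. To evaluate $\mu$, let $\mathbf 1$ be the all-ones vector and put
$$
\nu=\frac{\|\mathbf 1^TB_0\|_2}{\sqrt N}\,\max_{\omega,j}\Big|\sum_t\chi_\omega(t)\psi_j(t)\Big| .
$$

**Lemma 1.** *Under (A1)–(A3), assumption (A5) holds with*
$$
k\mu^2=c_1\big(k\mu_B^2\mu_\Psi^2+\nu^2+(1+\alpha)\mu_\Psi^2\log N\big).
$$

**Remark.** With $\mu=\mu_B\mu_\Psi$, the bound in (A5) is the row bound used in the proof of [1, Lemma 5], now required of the normalized matrix, and (4) is (C1). By Lemma 1, condition (C1) itself suffices whenever
$$
\nu^2\le k\mu_B^2\mu_\Psi^2\qquad\text{and}\qquad k\mu_B^2\ge(1+\alpha)\log N .
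$$
The first inequality holds, for example, if the columns of $B_0$ have mean zero. Section 5 shows that it cannot be omitted. If only the second fails, our requirement exceeds (C1) by a factor of order $(1+\alpha)\log N/(k\mu_B^2)$. We do not know whether that factor is necessary.

Theorem 1 follows at once from Lemmas 2, 3 and 5 below. Throughout, $W=\operatorname{sgn}((X_0)_S)$, so that $\|W\|_F\le\sqrt n$.

### 4.2 A sufficient condition

The following is a block form of a standard argument; compare [13, Theorem 4.33].

**Lemma 2.** *The bound (5) holds provided that*
$$
\|A_T^*A_T-I\|\le\tfrac12\quad\text{for all }T=S\cup\{j\},\ j\in[N], \tag{6}
$$
$$
|\langle W,Z\rangle|\le600\sqrt n\,\|AZ\|_F+\tfrac12\|Z_{S^c}\|_{1,2}\quad\text{for all }Z. \tag{7}
$$

### 4.3 Conditioning of $A_S$

**Lemma 3.** *Under the hypotheses of Theorem 1, (6) holds with probability at least $1-N^{-\alpha}$.*

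### 4.4 Dual certificate

By duality, (7) says that an exact dual certificate exists. We prove the inequality without constructing the certificate. Set
$$
q=(\alpha+6)\log_2N,\qquad p=1+\frac2q,\qquad\varepsilon=1200^{-2},\qquad R(Z)=\frac\varepsilon n\|Z_{S^c}\|_{p,2}^2 .
$$
Hölder's inequality and the choice of $q$ give
$$
\|Z\|_{p,2}^2\le\|Z\|_{1,2}^2\le2\|Z\|_{p,2}^2,\qquad 4N^32^{-q}\le\tfrac12N^{-\alpha}. \tag{8}
$$

A *gauge* is a function $Q(Z)=R(Z)+\|MZ\|_F^2$, where $M$ is any matrix with $kN$ columns. For a matrix $V$ and a row $r$, define the possibly infinite dual norms
$$
\|V\|_Q=\sup_{Q(Z)\le1}|\langle V,Z\rangle|,\qquad\|r\|_Q=\sup_{Q(Z)\le1}\|rZ\|_2 .
$$
Since $Q(ZU)=Q(Z)$ for every unitary $U$, the second is the special case $V=[r^*|0|\cdots|0]$ of the first.

The next lemma says that if every row is small in the dual norm, then sampling the rows increases the dual norm of a fixed matrix by at most a constant factor. Rows are indexed by pairs so that the lemma applies to both $\pi$ and $\Omega$.

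**Lemma 4.** *Let $E$ be the set of ordered pairs of distinct elements of $[N]$. For $e\in E$, let $r_e$ be a row and put $f_e(Z)=\|r_eZ\|_2^2$. Let $1\le m\le N/2$, draw $2m$ elements of $[N]$ uniformly without replacement, and group them into consecutive pairs $e_1,\dots,e_m$. Put*
$$
\bar Q=R+\frac m{|E|}\sum_{e\in E}f_e,\qquad\hat Q=R+\sum_{i=1}^mf_{e_i}.
$$
*If $\|r_e\|_{\bar Q}^2\le1/(192q)$ for all $e$, then each fixed $V_0$ satisfies $\|V_0\|_{\hat Q}\le10\|V_0\|_{\bar Q}$ with probability at least $1-N^22^{-q}$.*

We use this lemma to pass from $M=I$ to $M=\sqrt N\Phi$, and from there to $M=A$.

**Lemma 5.** *Under the hypotheses of Theorem 1, (7) holds with probability at least $1-2N^{-\alpha}$.*

## 5 A counterexample

**Proposition 1.** *Assume (A1)–(A3), and suppose that $\psi_1$ and the first column of $B_0$ both equal $\mathbf 1/\sqrt N$. Let $z=(1,0,\dots,0)^T$ and $\sigma=0$, and let the first row of $H$ be nonzero. Then, with probability at least $1-L/N$, the matrix $X_0=z\otimes H$ does not solve (2).*

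*Proof.* For every $\pi$, the first column of $\Phi$ is $\mathbf 1/N$. With probability $1-L/N$ the zero frequency is not in $\Omega$, and then the first column of $A$ vanishes. Replacing the first row of $X_0$ by zero gives a feasible matrix of strictly smaller norm. $\square$

Take $\Psi$ to be the unitary DFT matrix, $B_0$ its first $k$ columns, and $S=\{1\}$. Then $\mu_B=\mu_\Psi=1$, while $\nu=\sqrt N$. Draw the $h_i$ uniformly from the complex sphere, as (A4) allows, choose $C$ to satisfy (C2), and let $L=\lceil C_\alpha k\log(kN)\rceil$. All hypotheses of [1, Theorem 1] hold, and it asserts exact recovery with probability at least $1-4N^{-\alpha}$. The true probability is at most $L/N$, which tends to zero for fixed $k$. As there is no noise, the scaling of $A$ plays no role. The proposition also applies to the DCT combined with a polynomial or sinusoidal basis containing the constant vector.

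**Remark.** Theorem 1 also corrects two normalizations.

1. In [1] the forward matrix is $F_\Omega\Phi$, and Lemma 4 there asserts $\Phi_S^*\Phi_S\approx I$. By (3), however, $\mathbb E\Phi^*\Phi=I/N$. The factor $\sqrt N$ in $A$ is needed for any bound of the form (5) with absolute constants. Indeed, let $L=N$, let $\Psi$ be the DFT, and let $X_0$ have one nonzero block. Then $\|F_\Omega\Phi X_0\|_F=\|X_0\|_F/\sqrt N$, and noise of that size can erase the data.
2. The statement in [1] defines $\mu_B$ with $\sqrt L$, which makes $L$ cancel from (C1). We use $\sqrt N$, as does the proof of Lemma 5 there. The counterexample satisfies (C1) under either definition.

## 6 Proofs

### 6.1 Proof of Lemma 1

We use the following consequence of Talagrand's inequality [14, Theorem 3.1]. If $\tilde u$ is a uniform random rearrangement of a vector in $[0,1]^N$ and $\varphi$ is convex and 1-Lipschitz, then
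$$
\mathbb P\big(|\varphi(\tilde u)-\mathbb E\varphi(\tilde u)|\ge\lambda\big)\le2\exp(-c\lambda^2).
$$

Fix $\omega$ and $j$, and put $\xi_t=\sqrt N\chi_\omega(t)\psi_j(t)$. Then $\|\xi\|_\infty\le\mu_\Psi$ and $\|\xi\|_2^2=N$. Block $j$ of $a_\omega(\pi)$ is $\tilde\xi^TB_0$, where $\tilde\xi_s=\xi_{\pi^{-1}(s)}$. Write $\xi=\beta\mathbf 1+u+\mathrm iv$, where $u$ and $v$ are real with sum zero. The constant part contributes $|\beta|\,\|\mathbf 1^TB_0\|_2\le\nu$. Next,
$$
\mathbb E\,\tilde u\tilde u^T=\frac{\|u\|_2^2}{N-1}\Big(I-\frac{\mathbf 1\mathbf 1^T}N\Big)\preceq2I,\qquad\text{so}\qquad\mathbb E\|\tilde u^TB_0\|_2\le\sqrt{2k}.
$$
The entries of $u$ lie in an interval of length $2\mu_\Psi$, and $y\mapsto\|y^TB_0\|_2$ is convex and 1-Lipschitz. The same holds for $v$. Hence, except with probability $4\cdot2^{-q}$, the block has norm at most $\nu+2\sqrt{2k}+O(\mu_\Psi\sqrt q)$. A union bound over the $N^2$ pairs $(\omega,j)$ and (8) finish the proof. $\square$

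### 6.2 Proof of Lemma 2

Let $Z=\hat X-X_0$ and $\delta=\|(X_0)_{S^c}\|_{1,2}$. Feasibility gives $\|AZ\|_F\le2\sqrt C\sigma$, and minimality gives
$$
\|(X_0)_S\|_{1,2}+\delta\ge\|X_0+Z\|_{1,2}\ge\|(X_0)_S\|_{1,2}-|\langle W,Z\rangle|+\|Z_{S^c}\|_{1,2}-\delta .
$$
With (7), this yields $\|Z_{S^c}\|_{1,2}\le4\delta+1200\sqrt n\|AZ\|_F$.

By (6), we have $\frac12I\preceq A_S^*A_S\preceq\frac32I$ and $\|A_S^*A_j\|\le\frac12$ for $j\notin S$. Therefore
$$
\tfrac12\|Z_S\|_F\le\Big\|A_S^*AZ-\sum_{j\notin S}A_S^*A_jZ_j\Big\|_F\le\tfrac32\|AZ\|_F+\tfrac12\|Z_{S^c}\|_{1,2}.
$$
So $\|Z\|_F\le3\|AZ\|_F+2\|Z_{S^c}\|_{1,2}$, and (5) follows. $\square$

### 6.3 Proof of Lemma 3

The matrix Bernstein inequality for permutations [15, Corollary 10.3] states the following. If $(D_{ts})_{t,s\in[N]}$ are Hermitian $d\times d$ matrices with $\sum_{t,s}D_{ts}=0$ and $\|D_{ts}\|\le\rho$, and $\pi$ is uniform, then
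$$
\mathbb P\Big(\Big\|\sum_tD_{t,\pi(t)}\Big\|\ge\lambda\Big)\le2d\exp\Big(\frac{-\lambda^2}{12v+4\sqrt2\rho\lambda}\Big),\qquad v=\frac1N\Big\|\sum_{t,s}D_{ts}^2\Big\| .
$$
Let $\rho=2kn\mu^2/L$ and $d\le N^2$. Suppose that $0\preceq G_{ts}\preceq\rho I$ and that $G=\frac1N\sum_{t,s}G_{ts}$ has norm at most 2. The array $D_{ts}=G_{ts}-G/N$ satisfies the hypotheses, and $\sum D_{ts}^2\preceq\sum G_{ts}^2\preceq\rho NG$ gives $v\le2\rho$. By (4), for $c_0$ large,
$$
\mathbb P\Big(\Big\|\sum_tG_{t,\pi(t)}-G\Big\|\ge\tfrac14\Big)\le2N^22^{-q}.
$$

Fix $T=S\cup\{j\}$. Taking $G_{ts}=(\phi_{ts})_T^*(\phi_{ts})_T$ and using (3), we obtain $\|N\Phi_T^*\Phi_T-I\|\le\frac14$.

Now condition on a $\pi$ for which this and the bound in (A5) hold. Realize $\Omega$ as the image of $[L]$ under a second uniform permutation. Take $G_{ts}=a_s(\pi)_T^*a_s(\pi)_T/L$ for $t\le L$, and $G_{ts}=0$ otherwise. By (3) we obtain $\|A_T^*A_T-N\Phi_T^*\Phi_T\|\le\frac14$.

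Over all $j$, the failure probability is at most $\frac12N^{-\alpha}+4N^32^{-q}\le N^{-\alpha}$. $\square$

### 6.4 Proof of Lemma 4

For $1<p\le2$ and $u,v\in L_p$, we have [16, Proposition 3]
$$
\|u\|_p^2+\|v\|_p^2\ge2\Big\|\frac{u+v}2\Big\|_p^2+\frac{p-1}2\|u-v\|_p^2 .
$$
This also holds for $\|\cdot\|_{p,2}$: if $\Gamma$ is a standard complex Gaussian matrix, then $Z\mapsto(\operatorname{Re}\langle\Gamma,Z_j\rangle)_j$ is a multiple of an isometry into an $L_p$ space. Adding the parallelogram law, we see that every gauge satisfies
$$
Q(Z)+Q(Z+D)\ge2Q(Z+D/2)+Q(D)/q. \tag{9}
$$

**Interpolation.** We exchange the average for the samples one at a time. Let $E_i$ be the set of pairs disjoint from $e_1,\dots,e_i$, so that $e_{i+1}$ is conditionally uniform on $E_i$. Define the gauges
$$
Q_i=R+\sum_{l\le i}f_{e_l}+\frac{m-i}{48|E|}\sum_{e\in E_i}f_e,\qquad0\le i\le m .
$$
Then $Q_0\ge\bar Q/48$ and $Q_m=\hat Q$. Also $Q_{i+1}=Q_i+f-g$, where
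$$
f=f_{e_{i+1}},\qquad g=\frac1{48|E|}\sum_{e\in E_i}\big(1+(m-i-1)1_{\{e\text{ meets }e_{i+1}\}}\big)f_e .
$$
A pair meets at most $4(N-1)$ pairs, and $4(N-1)m\le2|E|$. Hence the coefficients in $g$ sum to at most $1/16$. Writing $\mathbb E_i$ for expectation given $e_1,\dots,e_i$, the same count gives
$$
\mathbb E_i\,g\le\frac1{48}\Big(\frac1{|E|}+\frac2{|E_i|}\Big)\sum_{e\in E_i}f_e\le\frac1{16}\mathbb E_if. \tag{10}
$$

**Stopping.** We may assume $\|V_0\|_{\bar Q}<\infty$. Let $\mathcal V$ consist of $V_0$ and the rows $r_e$, with zero elements omitted, so that $|\mathcal V|\le N^2$. Stop at the first $i$ for which $\|V\|_{Q_i}^2>2\|V\|_{Q_0}^2$ for some $V\in\mathcal V$. Before that time $\|r_e\|_{Q_i}^2\le96\|r_e\|_{\bar Q}^2\le1/(2q)$ for every $e$, and so
$$
f\le\frac{Q_i}{2q},\qquad g\le\frac{Q_i}{32q}. \tag{11}
$$

**One step.** We claim that, before the stopping time,
$$
\mathbb E_i\|V\|_{Q_{i+1}}^{2q}\le\|V\|_{Q_i}^{2q}\qquad\text{for every }V\in\mathcal V .
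$$
Scale $V$ so that $\|V\|_{Q_i}=1$. Then the minimum of $Q_i$ on the hyperplane $\langle V,\cdot\rangle=1$ equals 1. It is attained at some $Z$, because $\sqrt{Q_i}$ is a seminorm on a finite-dimensional space. If $\langle V,D\rangle=0$, then (9) gives
$$
Q_i(Z+D)\ge1+Q_i(D)/q .
$$
Since $f$ and $g$ are nonnegative quadratic forms,
$$
f(Z+D)\ge\tfrac12f(Z)-f(D),\qquad g(Z+D)\le2g(Z)+2g(D).
$$
By (11), $f(D)+2g(D)\le Q_i(D)/q$. Thus, on the whole hyperplane,
$$
Q_{i+1}\ge1+x-y,\qquad\text{where }x=\tfrac12f(Z),\quad y=2g(Z).
$$
By (10) and (11), we have $\mathbb E_iy\le\frac14\mathbb E_ix$ and $x,y\in[0,\frac1{4q}]$. For $|u|\le\frac1{4q}$, the derivative of $(1+u)^{-q}$ lies between $-2q$ and $-q/2$. Consequently
$$
\mathbb E_i\|V\|_{Q_{i+1}}^{2q}\le\mathbb E_i(1+x-y)^{-q}\le1-\frac q2\,\mathbb E_ix+2q\,\mathbb E_iy\le1,
$$
which proves the claim.

Each stopped process $\|V\|_{Q_i}^{2q}$ is therefore a nonnegative supermartingale. By Markov's inequality, we stop at or before time $m$ with probability at most $|\mathcal V|2^{-q}$. Otherwise $\|V_0\|_{\hat Q}^2\le2\|V_0\|_{Q_0}^2\le96\|V_0\|_{\bar Q}^2$. $\square$

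### 6.5 Proof of Lemma 5

Let $Q_I$, $Q_\Phi$ and $Q_A$ be the gauges with $M=I$, $\sqrt N\Phi$ and $A$. Put $K=4kn\mu^2/\varepsilon$. For $c_0$ large, (4) gives $N\ge L\ge10^7Kq$. By (8),
$$
\|Z\|_{1,2}^2\le2n\|Z_S\|_F^2+4\|Z_{S^c}\|_{p,2}^2\le\frac{4n}\varepsilon Q_I(Z).
$$
Since $\|rZ\|_2\le\|r\|_{\infty,2}\|Z\|_{1,2}$ for every row $r$, we have
$$
\|W\|_{Q_I}\le\sqrt n,\qquad\|\phi_{ts}\|_{Q_I}^2\le K/N,\qquad\max_\omega\|a_\omega(\pi)\|_{Q_I}^2\le K, \tag{12}
$$
where the last bound holds on the event in (A5).

**From $I$ to $\Phi$.** We want to bound the $Q_\Phi$-norms of $W$ and of the rows $a_\omega(\pi)$. The rows depend on $\pi$, so we first decouple them.

Let $m=\lfloor N/4\rfloor$. Independently of $\pi$ and $\Omega$, draw $4m$ indices without replacement and group them into consecutive pairs. Let $\tau_1$ be the permutation that swaps the two elements in each of the first $m$ pairs, and let $\tau_2$ do the same for the other $m$ pairs. Put
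$$
\pi_1=\pi\circ\tau_1,\qquad\pi_2=\pi\circ\tau_2,\qquad\pi_3=\pi\circ\tau_1\circ\tau_2 .
$$
Each $\pi_l$ is uniform and independent of the pairs. For every $t$, the multisets $\{\pi(t),\pi_3(t)\}$ and $\{\pi_1(t),\pi_2(t)\}$ coincide. Hence
$$
a_\omega(\pi)=a_\omega(\pi_1)+a_\omega(\pi_2)-a_\omega(\pi_3). \tag{13}
$$

Fix $l$ and condition on $\pi_l$. We apply Lemma 4 to the rows $r_{(t,s)}=\phi_{t,\pi_l(s)}$, using the pairs of $\tau_1$ if $l\in\{1,3\}$ and those of $\tau_2$ if $l=2$. Every sampled pair $(t,s)$ has $\pi_l(s)=\pi(t)$. The sampled rows are thus distinct rows of $\sqrt N\Phi$, and $\hat Q\le Q_\Phi$. By (3) and (12), $\sum_{e\in E}f_e(Z)\ge N\|Z\|_F^2-KQ_I(Z)$, so
$$
\bar Q\ge\frac mN\Big(1-\frac KN\Big)Q_I\ge\frac19Q_I .
$$
In particular $\|r_e\|_{\bar Q}^2\le9K/N\le1/(192q)$. Therefore any $V$ determined by $\pi_l$ satisfies $\|V\|_{Q_\Phi}\le30\|V\|_{Q_I}$, except with probability $N^22^{-q}$.

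Apply this to $W$ and to the $3N$ rows $a_\omega(\pi_l)$. Using (12) for each $\pi_l$, and then (13), we obtain
$$
\|W\|_{Q_\Phi}\le30\sqrt n,\qquad\max_\omega\|a_\omega(\pi)\|_{Q_\Phi}\le90\sqrt K, \tag{14}
$$
except with probability $\frac32N^{-\alpha}+(3N+1)N^22^{-q}$.

**From $\Phi$ to $A$.** Condition on a $\pi$ satisfying (14), and list $\Omega$ in uniformly random order. We apply Lemma 4 with $m=\lfloor L/2\rfloor$ and $r_{(t,s)}=a_t(\pi)/\sqrt L$, using the first $2m$ elements of the list. Then $\hat Q\le Q_A$, and $\bar Q\ge Q_\Phi/4$ by (3). Hence $\|r_e\|_{\bar Q}^2\le4\cdot90^2K/L\le1/(192q)$. Except with probability $N^22^{-q}$, we conclude that
$$
\|W\|_{Q_A}\le20\|W\|_{Q_\Phi}\le600\sqrt n .
$$
Thus, for every $Z$,
$$
|\langle W,Z\rangle|\le600\sqrt{n\,Q_A(Z)}\le600\sqrt n\,\|AZ\|_F+600\sqrt\varepsilon\,\|Z_{S^c}\|_{1,2},
$$
which is (7). By (8), the total failure probability is at most $\frac32N^{-\alpha}+4N^32^{-q}\le2N^{-\alpha}$. This proves Lemma 5 and completes the proof of Theorem 1. $\square$
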